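\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\wC}{\widehat{C}}

\begin{document}

\begin{center}
{\large\bf On Testing via Quadratic Inference Functions with Nearly as Many Scores as Subjects}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}

\medskip
Pilla and Loader (2005) proved that the test based on the {\em quadratic inference function} (QIF) has a chi-squared limit when the basis matrices are fixed. In their Gaussian simulations, enlarging the basis left the size of the test unchanged and lowered its power, yet raised its estimated non-centrality parameter. We ask how many basis matrices the test can bear, and at what price. The number $r$ of extended scores may be proportional to the number $N$ of subjects, so that the weight matrix is not consistent. For symmetric errors we (1) approximate the QIF by a quadratic whose curvature is a leverage-weighted information matrix; (2) deduce that the uncorrected QIF statistic keeps its chi-squared limit, in Gaussian linear models for every limit of $r/N$ below one; and (3) find the exact local power for time-independent covariates, where the plug-in information is too large by precisely the factor by which the effective information is too small. Without symmetry, the chi-squared limit can fail as soon as $r$ is of order $\sqrt N$.

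\medskip
\noindent{\em Key Words:} Basis matrices; Continuous updating; Generalized method of moments; Leverage; Longitudinal data; Many moment conditions; Wilks' theorem.

\section{Introduction}

Suppose that subject $i$ ($i=1,\dots,N$) has a response vector $Y_i\in\mathbb R^n$ and an $n\times q$ design matrix $X_i$. A marginal generalized linear model specifies the mean vector $h_i(\beta)$ and the diagonal matrix $A_i(\beta)$ of variances. Given $n\times n$ basis matrices $M_1=I,M_2,\dots,M_s$, Qu, Lindsay and Li (2000) stack the vectors
\[
 \nabla h_i^T A_i^{-1/2}M_jA_i^{-1/2}(Y_i-h_i),\qquad j=1,\dots,s,
\]
into an extended score $g_i(\beta)$. With $\bar g_N=N^{-1}\sum_i g_i$, the QIF in the form given by Pilla and Loader (2005), henceforth PL, is
\[
 Q_N(\beta)=N\,\bar g_N^T(\beta)\,\wC_N^{-}(\beta)\,\bar g_N(\beta),
 \qquad \wC_N(\beta)=\frac1N\sum_{i=1}^N g_i(\beta)g_i^T(\beta),
\]
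where $\wC_N^-$ is a generalized inverse. The estimator $\widehat\beta_N$ minimizes $Q_N$ over a compact set $\mB$. A hypothesis $H_0:\Lambda^T\beta=b$ of rank $p$ is tested with
\[
 T_N=\min_{\beta\in\mB,\ \Lambda^T\beta=b}Q_N(\beta)-Q_N(\widehat\beta_N).
\]

For a fixed basis, PL show that $T_N\to\chi^2_p$ in distribution under $H_0$. Local power is governed by an information matrix $J$, which they estimate by $\widehat J_N=\nabla\bar g_N^T\wC_N^{-1}\nabla\bar g_N$ at $\widehat\beta_N$. They caution that a large basis may cost power, and they simulate three nested bases with $N=50$. Their Tables 3 and 4 show a pattern which fixed-basis theory does not explain. In the Gaussian model, each added matrix lowers the simulated power and raises the estimated non-centrality. Estimation of the weight matrix is therefore not negligible. Nevertheless, all the simulated sizes lie between $0.044$ and $0.052$.

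This article shows that the pattern persists until there are almost as many scores as subjects, and identifies the reason.

\subsection{Background}

The QIF is the continuously updated criterion of Hansen, Heaton and Yaron (1996) for the generalized method of moments (Hansen, 1982). The standard theory with a growing number $r$ of moments rests on consistency of the weight matrix. Koenker and Machado (1999) and Newey and Windmeijer (2009) obtain limit laws when $r^3/N\to0$. The results of Donald, Imbens and Newey (2003), the Wilks theorem of Chen and Pouzo (2015), and the recent theory of Wang, Chan and Ye (2025) also concern $r=o(N)$.

Much less is known when $r/N\to\gamma>0$. For Gaussian scores with a constant Jacobian there is the exact theory of covariance adjustment (Rao, 1967). For linear instrumental variables there is a literature beginning with Bekker (1994), in which the large matrix to be inverted involves only the instruments.

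The closest work is that of Boot and Ligtenberg (2023). They treat the continuously updated criterion with $r/N\to\gamma$ and symmetric moments, conditioning on everything except signs in the manner of Efron (1969). They find the limit law of $Q_N(\beta_0)$ at the true value $\beta_0$ and, for linear instrumental variables, that of its gradient. The usual tests based on these quantities are conservative, and they supply corrections. Their results allow weak identification, which ours do not, but concern a fully specified parameter value.

We borrow their use of signs. The statistic $T_N$ requires in addition the curvature of the QIF and the location of its minima. It is of order one, while the two minima that define it are of order $r$. The outcome also differs, since $T_N$ needs no correction.

\subsection{Main Results}

\begin{enumerate}
\item In Sections 2 to 4 we establish a quadratic approximation to the QIF without consistency of $\wC_N$ (Theorem 1). The matrix $J$ is replaced by a random matrix $H_N$, in which each subject is weighted by one minus its leverage. This matrix is both the curvature of the quadratic and the conditional covariance of its linear term. Hence $T_N\to\chi^2_p$ (Theorem 2). Nonlinear links and nuisance parameters are allowed.

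\item In Section 5.1 we verify the assumptions for linear models and arbitrary basis matrices (Theorem 3). For instance, let the design and the errors be independent and Gaussian, with a well-conditioned error covariance. It then suffices that
\[
 n=o(N)\qquad\text{and}\qquad\limsup r/N<1 .
\]
The complete unstructured basis can give $r=qn(n+1)/2$, so the proportional regime arises already when $n$ is of order $\sqrt N$.

\item In Section 5.2 we evaluate the power for time-independent covariates (Theorem 4). In coordinates where $J=I$, we have $H_N\to\Gamma$ and $\widehat J_N\to\Gamma^{-1}$, where $\Gamma\prec I$ solves an explicit equation.

\item In Section 6 we show that the symmetry assumption cannot be dropped, and that the order of our bound on the derivatives cannot be relaxed (Theorems 5 and 6).
\end{enumerate}

\subsection{The Quadratic Inference Function as a Projection}

The dimensions $p\le q$ are fixed. Everything else, including $n$, the basis and the law of the data, may depend on $N$.

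Let $P_\beta$ be the orthogonal projection of $\mathbb R^N$ onto the column space of the matrix with rows $g_i^T(\beta)$, and let $\one$ be the vector of ones. Then $Q_N(\beta)=|P_\beta\one|^2$. In particular $Q_N=N$ whenever the $N$ score vectors are linearly independent, so no chi-squared limit can be expected for $r\ge N$.

The QIF is unchanged if we delete scores which, for all $\beta$, are fixed linear combinations of the others. Let $r$ be the number that remain. As in PL, we suppose that their covariance at $\beta_0$ is nonsingular. After a fixed linear transformation, which again leaves $Q_N$ unchanged,
\[
 a_i:=g_i(\beta_0)\quad\text{satisfies}\quad E\,a_ia_i^T=I_r .
\]
Put $\epsilon_i=Y_i-h_i(\beta_0)$. The score $g_i(\beta)$ is affine in $\epsilon_i$. Let $g_i^+(\beta)$ be its value at $\epsilon_i=0$, and let $G_i=-\nabla g_i^+(\beta_0)$. Both are functions of $X_i$, and $g_i^+(\beta_0)=0$. Define
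\[
 S=\sum_i a_ia_i^T,\qquad \lambda=S^{-1}\sum_i a_i,\qquad m_i=1-a_i^TS^{-1}a_i .
\]
Thus $0\le m_i\le1$ and $\sum_im_i=N-r$. The central quantities are
\begin{equation}\label{eq:H}
 D_N=\frac1N\sum_i m_iG_i,\qquad H_N=N\,D_N^TS^{-1}D_N,\qquad Z_N=\sqrt N\,D_N^T\lambda .
\end{equation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $u_1,u_2,\dots$ for coordinate vectors.

\section{Large-Sample Properties of Many Extended Scores}

The positive constants $\kappa,\eta,\pi$ below do not depend on $N$.

\begin{assumption}
The pairs $(X_i,Y_i)$ are independent and identically distributed. Given $X_i$, the vectors $\epsilon_i$ and $-\epsilon_i$ have the same law.
\end{assumption}

\noindent{\em Definition:} A random vector is {\em $\pi$-regular} if every linear form $\ell$ in it with $E\ell^2=1$ satisfies $E\ell^4\le\kappa$ and $\Pr(|\ell|\ge\eta)\ge\pi$.

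\medskip
By the Paley--Zygmund inequality, the fourth moment bound alone gives regularity for some $\pi>0$. A Gaussian vector with any mean and any covariance, singular or not, is $\pi$-regular for every $\pi<1$, with constants depending only on $\pi$.

\begin{assumption}
The vector $a_1$ is $\pi$-regular, and $\limsup r/N<\pi$.
\end{assumption}

\begin{assumption}
The compact set $\mB$ contains the ball of radius $\eta$ about $\beta_0$ and lies in the ball $\mB'$ of radius $\kappa$ about $\beta_0$. There are a nonrandom $q\times r$ matrix $L$ and matrices $V_i=V(X_i)\succeq0$ such that
\[
 E\sup_{\beta\in\mB'}|Lg_1(\beta)|^2\le\kappa,\qquad
 -\delta^TLg_i^+(\beta_0+\delta)\ge\delta^TV_i\delta\quad\text{for }|\delta|\le\kappa .
\]
For all unit vectors $\theta$ and $v$, we have $\Pr(\theta^TV_1\theta\ge\eta)\ge\pi$ and $E|v^TG_1\theta|\le\kappa$.
\end{assumption}

\begin{assumption}
The function $g_1$ has $q+2$ continuous derivatives on $\mB'$, and
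\[
 \tau:=\max_{1\le|\alpha|\le q+2}\ \sup_{\beta\in\mB'}E|\partial^\alpha g_1(\beta)|^2=o(N).
\]
\end{assumption}

\begin{remark}
In Assumption 3, $Lg_i$ is typically the working-independence score, and the sign condition comes from monotonicity of the link. The parameter is measured in units in which one subject carries information of order one. Thus $\mB$ has a radius of order $\sqrt N$ standard errors, as a fixed compact set does in the classical theory. Only the two inclusions for $\mB$ are used, so it may be a ball about a consistent preliminary estimator.
\end{remark}

\begin{lemma}[Quadratic forms]\label{lem:qf}
Let $z$ be $\pi$-regular, $B\succeq0$ and $W=z^TBz$. Then $EW^2\le\kappa(EW)^2$, and $\Pr(W\ge\omega\eta^2EW)\ge\pi-\omega$ for every $\omega>0$.
\end{lemma}

\begin{proof}
We may suppose $EW=1$. Write $W=\sum_j\alpha_j\ell_j^2$ with $\alpha_j\ge0$, $\sum_j\alpha_j=1$ and $E\ell_j^2=1$. Convexity gives the first claim. The variable $\sum_j\alpha_j1\{|\ell_j|\ge\eta\}$ lies in $[0,1]$ and has mean at least $\pi$. It is therefore at least $\omega$ with probability at least $\pi-\omega$.
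\end{proof}

The next lemma takes the place of consistency of $\wC_N$. Bounds of this kind are due to Yaskov (2016). We prove the form needed here, using the barrier method as in Srivastava and Vershynin (2013). Let $S_{-k}=S-a_ka_k^T$.

\begin{lemma}[Least eigenvalue]\label{lem:eig}
Under Assumptions 1 and 2, there is a constant $c>0$ such that the event $\mE_N=\{S_{-k}\succeq cNI\text{ for all }k\}$ has probability tending to one.
\end{lemma}

\begin{proof}
Write $S_k=\sum_{i\le k}a_ia_i^T$. By a union bound, it suffices to show that $S_{N-1}\succeq cNI$ outside an event of exponentially small probability.

Choose $\omega\in(0,\pi)$ and $\alpha\in(0,1)$ so that $N_1=\lfloor\alpha N\rfloor$ satisfies $r/(N_1+1)\le(1-\omega)^2(\pi-\omega)$ for large $N$. Let $B=(S_{N_1}+cNI)^{-1}$, with $c$ to be chosen, and let $a=a_{N_1+1}$. By exchangeability and the Sherman--Morrison formula,
\[
 (N_1+1)\,E\frac{a^TBa}{1+a^TBa}=E\tr\{S_{N_1+1}(S_{N_1+1}+cNI)^{-1}\}\le r .
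\]
If $\tr B\ge(\omega\eta)^{-2}$, Lemma \ref{lem:qf} shows that the fraction has conditional mean at least $(1-\omega)(\pi-\omega)$. Hence $\Pr\{\tr B<(\omega\eta)^{-2}\}\ge\omega$. Changing one $a_i$ changes $\tr B$ by at most $1/(cN)$. By McDiarmid's inequality, $\tr B$ is within $1$ of its mean outside an exponentially small event. For large $N$, it follows that outside this event
\[
 \tr B\le\varphi:=(\omega\eta)^{-2}+2 .
\]
Note that $\varphi$ does not depend on $c$.

Call $l$ a barrier for $S_k$ if $S_k\succ lI$ and $\tr(S_k-lI)^{-1}\le\varphi$. We have shown that $-cN$ is a barrier for $S_{N_1}$, and a barrier for $S_k$ is also one for $S_{k+1}$. Put $\Delta=\pi^2\eta^2/(18\varphi)$, which is at most $1/(2\varphi)$ because $\pi\eta^2\le1$. If $l$ is a barrier for $S_k$, then $B'=\{S_k-(l+\Delta)I\}^{-1}$ is positive definite, and
\[
 \tr B'\le2\varphi,\qquad \tr B'\le\varphi+\Delta\tr B'^2 .
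\]
Let now $a=a_{k+1}$. By Lemma \ref{lem:qf} and Markov's inequality, with conditional probability at least $\pi/4$ we have both $a^TB'^2a\ge\frac12\pi\eta^2\tr B'^2$ and $a^TB'a\le8\varphi/\pi$. In that case
\[
 \tr\{S_{k+1}-(l+\Delta)I\}^{-1}=\tr B'-\frac{a^TB'^2a}{1+a^TB'a}\le\varphi,
\]
and the barrier advances by $\Delta$. By Azuma's inequality, it advances at least $\pi(1-\alpha)N/8$ times between steps $N_1$ and $N-1$, outside an exponentially small event. Take $c=\pi(1-\alpha)\Delta/16$.
\end{proof}

From now on we work on $\mE_N$.

\section{Fundamental Bounds for the Increments of the QIF}

The second derivative of $Q_N$ contains terms which are negligible for a fixed basis because $\lambda\to0$. When $r$ is proportional to $N$, this argument is no longer available. We use an exact identity instead.

Let $U$ and $F$ be the $N\times r$ matrices with rows $a_i^T$ and $\{g_i(\beta)-a_i\}^T$. Put $e=\one-U\lambda$ and $f=F\lambda$, and note that $U^Te=0$.

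\begin{lemma}[Increment of the QIF]\label{lem:id}
For every $\beta$,
\begin{equation}\label{eq:id}
 Q_N(\beta)-Q_N(\beta_0)=2e^Tf-|f|^2+|P_\beta(e-f)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\one=(U+F)\lambda+e-f$, we have $N-Q_N(\beta)=|e-f|^2-|P_\beta(e-f)|^2$. Subtract this from $N-Q_N(\beta_0)=|e|^2$.
\end{proof}

By Assumption 1, we may write $\epsilon_i=\xi_i\tilde\epsilon_i$. Here the $(X_i,\tilde\epsilon_i)$ are a sample from the model, and the $\xi_i$ are independent fair signs, independent of that sample. Let $\mG$ be the $\sigma$-field generated by the $(X_i,\tilde\epsilon_i)$, and let $E_\xi$ denote expectation given $\mG$. Then $a_i=\xi_i\tilde a_i$, and $\tilde a_i$, $S$, $\mE_N$, $m_i$, $D_N$ and $H_N$ are $\mG$-measurable.

Put $w_k=S^{-1}\tilde a_k$ and $\tilde P_{ij}=\tilde a_i^Tw_j$. Then $\tilde P$ is an orthogonal projection of rank $r$, and
\begin{equation}\label{eq:signs}
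\begin{gathered}
 \lambda=\sum_k\xi_kw_k,\qquad e_i=m_i-\sum_{j\ne i}\tilde P_{ij}\xi_i\xi_j,\\
 \sum_kw_kw_k^T=S^{-1},\qquad \sum_j\tilde P_{ij}w_j=w_i .
\end{gathered}
\end{equation}
The next lemma allows $e_i$ to be replaced by $m_i$, even inside an inner product with $\lambda$, which depends on the same signs. Its constants do not involve $r$.

\begin{lemma}[Replacing residuals by their means]\label{lem:sign}
Let $\phi_i=\phi_i^++\xi_i\phi_i^-$, where $\phi_i^\pm\in\mathbb R^r$ are $\mG$-measurable. Put
\[
 \Phi=\sum_i(|\phi_i^+|^2+|\phi_i^-|^2),\qquad
 \overline W=\sum_im_i\phi_i^+,\qquad W=\sum_ie_i\phi_i-\overline W,
\]
and $\sigma=\|S^{-1}\|$. Then
\begin{gather*}
 E_\xi\sum_i(\phi_i^T\lambda)^2\le2\sigma\Phi,\qquad
 |\overline W|^2\le N\Phi,\qquad E_\xi(\overline W^T\lambda)^2\le\sigma N\Phi,\\
 E_\xi|W|^2\le2\Phi,\qquad E_\xi(W^T\lambda)^2\le10\sigma\Phi .
\end{gather*}
\end{lemma}

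\begin{proof}
The first three bounds follow from $E_\xi\lambda\lambda^T=S^{-1}$ and the Cauchy--Schwarz inequality. By \eqref{eq:signs},
\[
 W=\sum_j\xi_j\sum_i(I-\tilde P)_{ij}\phi_i^--\sum_{i\ne j}\xi_i\xi_j\tilde P_{ij}\phi_i^+
 =:\sum_KW_K\xi_K,
\]
where $K$ runs over sets of one or two indices and $\xi_K=\prod_{k\in K}\xi_k$. Since $I-\tilde P$ is a projection and $\sum_j\tilde P_{ij}^2\le1$, we get $E_\xi|W|^2=\sum_K|W_K|^2\le2\Phi$.

Now split $W^T\lambda=\sum_{K,k}(W_K^Tw_k)\xi_K\xi_k$ according to whether $k\in K$. Among the terms with $k\notin K$, each monomial occurs at most three times. Their sum has second moment at most
\[
 3\sum_{K,k}(W_K^Tw_k)^2=3\sum_KW_K^TS^{-1}W_K\le6\sigma\Phi .
\]
The terms with $K=\{k\}$ add up to $\sum_i(\phi_i^-)^T\sum_j(I-\tilde P)_{ij}w_j$, which is zero by \eqref{eq:signs}. For the remaining terms, put $y_i=w_i^T\phi_i^+$ and use $\sum_{j\ne i}\tilde P_{ij}w_j=m_iw_i$. They add up to
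\[
 -\sum_j\xi_j\sum_{i\ne j}\tilde P_{ij}y_i-\sum_i\xi_im_iy_i .
\]
The off-diagonal part of $\tilde P$ has norm at most one, and $|w_i|^2\le\sigma$. The second moment of this expression is thus at most $4\sum_iy_i^2\le4\sigma\Phi$. It is orthogonal to the terms with $k\notin K$, which have degree two or three in the signs.
\end{proof}

Put $\rho=(\tau/N)^{1/2}$ and $\psi(\beta)=\sum_im_ig_i^+(\beta)$.

\begin{lemma}[Uniform bounds]\label{lem:unif}
Under Assumptions 1, 2 and 4, uniformly over $\beta=\beta_0+N^{-1/2}t\in\mB'$,
\begin{gather}
 |f|+\frac{\|F\|_F}{\sqrt N}+\frac{|F^Te-\psi|}{\sqrt N}+|e^Tf-\psi^T\lambda|\le|t|\,O_p(\rho),\label{eq:u1}\\
 |N^{-1/2}\psi+D_Nt|+|\psi^T\lambda+t^TZ_N|\le|t|^2\,O_p(\rho).\label{eq:u2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\delta=\beta-\beta_0$. Then $g_i(\beta)-a_i=\sum_k\delta_k\phi_{ik}(\delta)$, where
\[
 \phi_{ik}(\delta)=\int_0^1\partial_kg_i(\beta_0+x\delta)\,dx .
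\]
The even part of $g_i(\beta)-a_i$ is $g_i^+(\beta)$. Each of the four objects whose norms appear in \eqref{eq:u1}, with its normalization, therefore has the form $\sum_k\delta_k\Theta_k(\delta)$. Here $\Theta_k(\delta)$ is the image of the array $\{\phi_{ik}^\pm(\delta)\}_i$ under a linear map that does not depend on $\delta$.

All derivatives of $\phi_{ik}$ of order at most $q$ have second moment at most $\tau$. For the array formed by any one of these derivatives, $E\Phi\le N\tau$. Since $\sigma\le1/(cN)$ on $\mE_N$, Lemma \ref{lem:sign} gives
\[
 E\{1_{\mE_N}|\partial^\alpha\Theta_k(\delta)|^2\}\le C\tau\qquad\text{for }|\alpha|\le q,\ |\delta|\le\kappa .
\]
Sobolev's inequality on the ball states that $\sup|\Theta_k|^2\le C\sum_{|\alpha|\le q}\int|\partial^\alpha\Theta_k|^2$. Applying it to each coordinate shows that the constant does not depend on the dimension of $\Theta_k$. Hence $\sup|\Theta_k|=O_p(\sqrt\tau)$. As $|\delta|\sqrt\tau=|t|\rho$, this proves \eqref{eq:u1}.

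For \eqref{eq:u2}, use Taylor's formula with integral remainder to write $g_i^+(\beta)+G_i\delta=\sum_{k,l}\delta_k\delta_l\phi_{ikl}(\delta)$. The same argument, with the two bounds on $\overline W$, gives the order $|\delta|^2\sqrt{N\tau}=|t|^2\rho$.
\end{proof}

\section{Testing Linear Hypotheses with Many Extended Scores}

\subsection{Quadratic Approximation of the Inference Function}

\begin{theorem}[Leverage-weighted quadratic approximation]\label{thm:quad}
Under Assumptions 1--4, $H_N$ and $H_N^{-1}$ are $O_p(1)$, and the following hold.
\begin{enumerate}
\item[(a)] Uniformly for $t$ in any fixed bounded set,
\[
 Q_N(\beta_0+N^{-1/2}t)=Q_N(\beta_0)-2t^TZ_N+t^TH_Nt+O_p(\sqrt{\tau/N}).
\]
\item[(b)] There are positive random variables $c_N$ with $1/c_N=O_p(1)$ such that, with probability tending to one and uniformly on $\mB'$,
\[
 Q_N(\beta_0+N^{-1/2}t)-Q_N(\beta_0)\ge c_N|t|^2-O_p(1)|t| .
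\]
\item[(c)] The conditional law of $H_N^{-1/2}Z_N$ given $\mG$ converges to $N_q(0,I)$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
For a coordinate vector $\theta$, we have $|D_N\theta|\le\sup_{|v|=1}N^{-1}\sum_i|v^TG_i\theta|$. By the symmetrization and contraction inequalities, this supremum has mean at most $\kappa+4(E|G_1\theta|^2/N)^{1/2}\le\kappa+4\rho$. Thus $D_N$ and $H_N$ are $O_p(1)$. Moreover,
\begin{equation}\label{eq:info}
 E_\xi Z_NZ_N^T=N\,D_N^TS^{-1}D_N=H_N,
\end{equation}
so $Z_N=O_p(1)$.

\medskip
{\em Part (a).} For bounded $t$, \eqref{eq:u1} and Lemma \ref{lem:eig} give
\begin{equation}\label{eq:ratio}
 |(U+F)v|^2=\{1+O_p(\rho)\}\,v^TSv\quad\text{uniformly in }v .
\end{equation}
By Lemma \ref{lem:unif}, $N^{-1/2}(U+F)^Te=N^{-1/2}F^Te=-D_Nt+O_p(\rho)$. Therefore
\begin{equation}\label{eq:Pe}
 |P_\beta e|^2=t^TH_Nt+O_p(\rho).
\end{equation}
The same lemma gives $|f|=O_p(\rho)$ and $e^Tf=-t^TZ_N+O_p(\rho)$. Substitute these into \eqref{eq:id}.

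\medskip
{\em Part (b).} For a unit vector $\theta$, let $K_\theta=\{i:\theta^TV_i\theta\ge\eta\}$. These sets are cut out by half-spaces in a space of fixed dimension. The Vapnik--Chervonenkis inequality gives $\#K_\theta\ge\pi N-o_p(N)$ uniformly in $\theta$. The nonnegative numbers $1-m_i$ add up to $r$, so for some $c'>0$, with probability tending to one,
\[
 \sum_im_i\,\theta^TV_i\theta\ge\eta(\#K_\theta-r)\ge c'N\quad\text{for all }\theta .
\]
Take $\theta=t/|t|$ and $v=-L^T\theta$. Then $|v|^2\le E|La_1|^2\le\kappa$. By Assumption 3, $v^T\psi\ge c'\sqrt N|t|$, and $|(U+F)v|^2=O_p(N)$ uniformly on $\mB'$. Using \eqref{eq:u1},
\begin{equation}\label{eq:low}
 |P_\beta e|\ge\frac{e^T(U+F)v}{|(U+F)v|}
 \ge\frac{\{c'-O_p(\rho)\}\sqrt N|t|}{|(U+F)v|}\ge c_N'|t|,
\end{equation}
where $1/c_N'=O_p(1)$. Comparison with \eqref{eq:Pe} shows that $H_N^{-1}=O_p(1)$. By \eqref{eq:id} and Lemma \ref{lem:unif},
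\begin{align*}
 Q_N(\beta)-Q_N(\beta_0)&\ge\tfrac12|P_\beta e|^2-2|f|^2+2e^Tf\\
 &\ge\{\tfrac12c_N'^2-O_p(\rho)\}|t|^2-\{2|Z_N|+O_p(\rho)\}|t| .
\end{align*}
Since $\rho\to0$, this proves (b).

\medskip
{\em Part (c).} We have $Z_N=\sum_k\xi_k\sqrt ND_N^Tw_k$. By \eqref{eq:info} and Lindeberg's theorem, it suffices to show that $\max_k\sqrt N|D_N^Tw_k|\to0$ in probability.

For $i\ne k$, let $m_i^{(k)}=1-a_i^TS_{-k}^{-1}a_i$, and put $D^{(k)}=N^{-1}\sum_{i\ne k}m_i^{(k)}G_i$. The numbers $m_k$ and $m_i-m_i^{(k)}$ are nonnegative, and their sum is $(N-r)-(N-1-r)=1$. Thus $N(D_N-D^{(k)})$ is a convex combination of the $G_i$, and
\[
 \max_k\|D_N-D^{(k)}\|\le N^{-1}\Big(\sum_i\|G_i\|_F^2\Big)^{1/2}=O_p(\rho).
\]
Since $\sqrt N|w_k|\le c^{-1/2}$, we may replace $D_N$ by $D^{(k)}$.

Put $B_k=NS_{-k}^{-1}D^{(k)}$, or $B_k=0$ if $S_{-k}$ is singular. This matrix is independent of $\tilde a_k$, and $\max_k\|B_k\|_F=O_p(1)$. By Lemma \ref{lem:qf}, the ratio $|B_k^T\tilde a_k|/\|B_k\|_F$, with $0/0=0$, has fourth moment at most $\kappa$. Its maximum over $k$ is therefore $O_p(N^{1/4})$. Finally $w_k=m_kS_{-k}^{-1}\tilde a_k$, so
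\[
 \max_k\sqrt N|D^{(k)T}w_k|\le N^{-1/2}\max_k|B_k^T\tilde a_k|=O_p(N^{-1/4}).\qedhere
\]
\end{proof}

\subsection{The Test Statistic under Null and Local Alternative Hypotheses}

We may suppose that $\Lambda$ has orthonormal columns. Put $\vartheta_N=\sqrt N(\Lambda^T\beta_0-b)$. Let $\mathcal F_p(\cdot\,;\Delta)$ be the distribution function of $\chi^2_p$ with non-centrality $\Delta$.

\begin{theorem}[Asymptotic distribution of $T_N$]\label{thm:wilks}
Under Assumptions 1--4, $\sqrt NH_N^{1/2}(\widehat\beta_N-\beta_0)\overset d\to N_q(0,I)$. If $H_0$ holds, then
\[
 T_N\overset d\longrightarrow\chi^2_p .
\]
More generally, if $\vartheta_N$ is bounded, then for every $x$,
\[
 \Pr(T_N\le x)-E\,\mathcal F_p(x;\Delta_N)\to0,\qquad
 \Delta_N=\vartheta_N^T(\Lambda^TH_N^{-1}\Lambda)^{-1}\vartheta_N .
\]
\end{theorem}

\begin{proof}
In the coordinate $t$, the constraint is $\Lambda^Tt=-\vartheta_N$. It is satisfied by the bounded vector $t=-\Lambda\vartheta_N$, at which $Q_N-Q_N(\beta_0)=O_p(1)$. By Theorem \ref{thm:quad}(b), the constrained and unconstrained minimizers both have $t=O_p(1)$. Minimizing the quadratic in Theorem \ref{thm:quad}(a), as PL do for a fixed basis, gives $\sqrt N(\widehat\beta_N-\beta_0)=H_N^{-1}Z_N+o_p(1)$ and
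\[
 T_N=\big|(\Lambda^TH_N^{-1}\Lambda)^{-1/2}(\Lambda^TH_N^{-1}Z_N+\vartheta_N)\big|^2+o_p(1).
\]
The matrix $(\Lambda^TH_N^{-1}\Lambda)^{-1/2}\Lambda^TH_N^{-1/2}$ is $\mG$-measurable and has orthonormal rows. All the claims now follow from Theorem \ref{thm:quad}(c).
\end{proof}

PL weight the scores by their uncentered second moment matrix. For a fixed basis, centering makes no difference in the limit. Here it does.

\begin{corollary}
Suppose also that $H_0$ holds and $r/N\to\gamma$. If $\wC_N$ is replaced by $\wC_N-\bar g_N\bar g_N^T$, the test statistic converges in distribution to $(1-\gamma)^{-2}\chi^2_p$.
\end{corollary}

\begin{proof}
The centered criterion is $Q_N/(1-Q_N/N)$, read as $+\infty$ when $Q_N=N$. It has the same minimizers as $Q_N$. Since $Q_N(\beta_0)=\xi^T\tilde P\xi=r+O_p(\sqrt r)$, both minima of $Q_N/N$ tend to $\gamma$. The new statistic is thus $\{(1-\gamma)^{-2}+o_p(1)\}T_N$.
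\end{proof}

\section{The Effect of Basis Matrices in Linear Models}

In this section $Y_i=X_i\beta_0+\epsilon_i$, and the extended score stacks the vectors $X_i^TM_j(Y_i-X_i\beta)$. The subjects are independent and identically distributed. The error $\epsilon_i$ is symmetric, is independent of $X_i$, and has covariance $R\succ0$. In the parametrization stated in each subsection, $\mB$ satisfies the inclusions in Assumption 3.

\subsection{Size of the Test}

Since $\tau$ sums $r$ second moments, Assumption 4 might appear to force $r=o(N)$. The structure of the extended score prevents this: $\tau$ is bounded in terms of the design alone, however many basis matrices are used. Let $n_X$ be the rank of the second moment matrix of $\operatorname{vec}(X_1)$. Always $n_X\le nq$, and $n_X\le q$ for time-independent covariates.

\begin{theorem}[Arbitrary basis matrices]\label{thm:lin}
Parametrize the model so that $E\,X_1^TR^{-1}X_1=I_q$. Let $\operatorname{vec}(X_1)$ be $\pi_X$-regular and let $\epsilon_1$ be $\pi_\epsilon$-regular. Suppose that the span of the basis contains a symmetric matrix $M$ with $\eta R^{-1}\preceq M\preceq R^{-1}$. Then $\tau\le\kappa\min(n_X,r)$. If
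\[
 \min(n_X,r)=o(N)\qquad\text{and}\qquad\limsup r/N<\pi_X\pi_\epsilon,
\]
then Assumptions 1--4 hold with suitable constants, and $T_N\overset d\to\chi^2_p$ under $H_0$.
\end{theorem}

If the condition number of $R$ is bounded, a multiple of $M_1=I$ serves as $M$. The other basis matrices are then unrestricted. For Gaussian designs and errors, with intercepts and fixed time trends allowed, $\pi_X\pi_\epsilon$ may be taken arbitrarily close to one.

\begin{proof}
Drop the subject index. Let $x\in\mathbb R^{n_X}$ be linear coordinates for $X$ with $Exx^T=I$. Put $z=R^{-1/2}\epsilon$ and $\tilde X=R^{-1/2}X$. Every linear form in $g(\beta_0+\delta)$ can be written as
\[
 x^TB(z-\tilde X\delta)
\]
for an $n_X\times n$ matrix $B$. Its variance at $\delta=0$ is $\|B\|_F^2$. A form which is degenerate at $\beta_0$ thus vanishes for all $\beta$, as Section 1.3 requires. After standardization, the map sending $v\in\mathbb R^r$ to the matrix $B_v$ of the form $v^Tg$ is a linear isometry into the Frobenius norm.

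Let $v$ and $\theta$ be unit vectors. Conditioning on $x$ and using Lemma \ref{lem:qf},
\[
 E(v^Ta)^4\le\kappa E|B_v^Tx|^4\le\kappa^2,\qquad
 \Pr(|v^Ta|\ge\sqrt\omega\,\eta^2)\ge(\pi_X-\omega)\pi_\epsilon .
\]
A small $\omega$ gives Assumption 2.

Next, $v^TG\theta=x^TB_v\tilde X\theta$. The Cauchy--Schwarz inequality and Lemma \ref{lem:qf} give
\[
 E(v^TG\theta)^2\le E\big(|B_v^Tx|^2|\tilde X\theta|^2\big)\le\kappa,
\]
whence $E|G\theta|^2\le\kappa r$. On the other hand, the coordinates of $G\theta$ are the inner products of $x(\tilde X\theta)^T$ with $r$ orthonormal matrices. By Bessel's inequality, $|G\theta|^2\le|x|^2|\tilde X\theta|^2$, whose mean is at most $\kappa n_X$. Higher derivatives vanish, so $\tau\le\kappa\min(n_X,r)$.

Finally, define $L$ by $Lg(\beta)=X^TM(Y-X\beta)$, and take $V=X^TMX$. Since $MRM\preceq R^{-1}$, we have $E|La|^2\le q$. Also $E\|V\|^2\le E\|\tilde X\|_F^4\le\kappa q^2$ and $E\,\theta^TV\theta\ge\eta$. Lemma \ref{lem:qf} gives $\Pr(\theta^TV\theta\ge\omega\eta^3)\ge\pi_X-\omega$. This verifies Assumption 3.
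\end{proof}

\subsection{Power of the Test and Its Plug-in Estimate}

We now take time-independent covariates and Gaussian errors, as in the experiment of PL. Let $X_i=\one_nx_i^T$ and $\epsilon_i\sim N_n(0,R)$, with no restriction on $n$ or on $R\succ0$. The vector $x_i$ has a fixed law with $Ex_ix_i^T=I_q$ and finite fourth moments. We assume $\Pr(\theta^Tx_i=0)=0$ for every $\theta\ne0$.

Let $d$ be the dimension of the span of the vectors $M_j^T\one_n$, so that $r=qd$. Choose a basis of this span which is orthonormal for the inner product defined by $R$, and in which every vector except the first has coordinates summing to zero. The extended score becomes
\begin{equation}\label{eq:kron}
 g_i(\beta_0+\delta)=\{\zeta_i-\sqrt\nu\,(x_i^T\delta)u_1\}\otimes x_i,\qquad\zeta_i\sim N_d(0,I),
\end{equation}
for some $\nu>0$. We use $\sqrt\nu\beta$ as the parameter, which amounts to setting $\nu=1$. The classical information is then $J=(EG_1)^T(EG_1)=I_q$.

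\begin{theorem}[Effective and plug-in information]\label{thm:power}
In this model, let $r/N\to\gamma\in(0,1)$. Then Assumptions 1--4 hold, and
\[
 H_N\overset p\longrightarrow\Gamma,\qquad \widehat J_N\overset p\longrightarrow\Gamma^{-1},
\]
where $\Gamma$ is the unique positive definite solution of
\begin{equation}\label{eq:fix}
 \Gamma=\Psi(\Gamma):=E\,\frac{x_1x_1^T}{1+(\gamma/q)\,x_1^T\Gamma^{-1}x_1}.
\end{equation}
We have $\Gamma\prec I_q$. If $|x_1|$ is constant, then $\Gamma=(1-\gamma)I_q$.
\end{theorem}

\begin{proof}
By compactness of the unit sphere, $x_1$ is $\pi$-regular for every $\pi<1$. So is $\zeta_1\otimes x_1$, by the argument for Theorem \ref{thm:lin}. Let $L$ select the first block of \eqref{eq:kron}, and let $V_i=x_ix_i^T$. Since $G_i=u_1\otimes x_ix_i^T$, we have $\tau=O(1)$, and all four assumptions hold.

Put $\Gamma_N=N^{-1}\sum_im_ix_ix_i^T$, and let $\Omega_j$ be the $j$th diagonal $q\times q$ block of $NS^{-1}$. By the Schur complement formula,
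\[
 \Omega_j^{-1}=\frac1N\sum_{i,l}\Pi^{(j)}_{il}\,\zeta_{ij}\zeta_{lj}\,x_ix_l^T ,
\]
where $\Pi^{(j)}$ projects onto the orthogonal complement of the other $r-q$ columns of $U$. Condition on the $x_i$ and on those columns. The conditional mean is $N^{-1}\sum_i\Pi^{(j)}_{ii}x_ix_i^T$, and each entry has conditional variance at most $2N^{-2}\sum_i|x_i|^4$. The numbers $\Pi_{ii}^{(j)}-m_i$ are nonnegative with sum $q$, and $\max_i|x_i|^2=o_p(N)$. Hence $\Omega_j^{-1}=\Gamma_N+o_p(1)$ for each $j$.

On $\mE_N$ we have $\Omega_j^{-1}\succeq cI$. So $\Omega_j=\Gamma_N^{-1}+o_p(1)$, and with probability tending to one $\Gamma_N$ lies in the compact set $\mathcal K=\{B:cI/2\preceq B\preceq2I\}$. It follows that
\[
 H_N=\Gamma_N\Omega_1\Gamma_N=\Gamma_N+o_p(1).
\]
Also $\nabla\bar g_N=-u_1\otimes N^{-1}\sum_ix_ix_i^T$. By \eqref{eq:ratio} at $\widehat\beta_N$,
\[
 \widehat J_N=\Omega_1+o_p(1)=\Gamma_N^{-1}+o_p(1).
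\]

It remains to find the limit of $\Gamma_N$. On $\mE_N$ the blocks $\Omega_j$ are bounded and exchangeable, so their average is also $\Gamma_N^{-1}+o_p(1)$. Deleting subject $i$ changes $NS^{-1}$ by a matrix of rank one and norm at most $1/c$. It therefore changes this average by $O(1/d)$. Given $x_i$ and the other subjects, $1/m_i-1=a_i^TS_{-i}^{-1}a_i$ is a Gaussian quadratic form with variance $O(|x_i|^4d/N^2)$. Replacing it by its conditional mean gives
\[
 m_i=\{1+(\gamma/q)\,x_i^T\Gamma_N^{-1}x_i\}^{-1}+o_p(1).
\]
The errors here are bounded and exchangeable in $i$, jointly with the $x_i$. Multiply by $x_ix_i^T$, average, and use the uniform law of large numbers on $\mathcal K$. This gives $\Gamma_N=\Psi(\Gamma_N)+o_p(1)$. By compactness, $\Psi$ has a fixed point in $\mathcal K$, and the distance from $\Gamma_N$ to the set of fixed points tends to zero in probability.

Let $\Gamma$ and $\Gamma'$ be positive definite fixed points, and let $\alpha$ be least such that $\Gamma\preceq\alpha\Gamma'$. If $\alpha>1$, then
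\[
 \Gamma=\Psi(\Gamma)\preceq\Psi(\alpha\Gamma')\prec\alpha\Psi(\Gamma')=\alpha\Gamma',
\]
contrary to minimality. Thus $\Gamma\preceq\Gamma'$, and by symmetry $\Gamma=\Gamma'$. The last two assertions follow directly from \eqref{eq:fix}.
\end{proof}

For fixed $\Lambda$ and $\vartheta_N\to\vartheta$, the true non-centrality is therefore $\vartheta^T(\Lambda^T\Gamma^{-1}\Lambda)^{-1}\vartheta$. The plug-in value tends to $\vartheta^T(\Lambda^T\Gamma\Lambda)^{-1}\vartheta$, and the classical value $|\vartheta|^2$ lies between the two. The Wald statistic $N(\widehat\beta_N-\beta_0)^T\widehat J_N(\widehat\beta_N-\beta_0)$ converges to $Z^T\Gamma^{-2}Z$ with $Z\sim N_q(0,I)$. The Wald test thus rejects too often, in agreement with the downward bias of QIF standard errors studied by Westgate (2012). Confidence sets obtained by inverting $T_N$ remain valid.

\begin{remark}
Take an intercept and a uniformly distributed covariate, the random analogue of the design of PL. To first order in $\gamma$, equation \eqref{eq:fix} reads $\Gamma\approx I-(d/N)E(|x_1|^2x_1x_1^T)$, whose entry for the slope is $1-2.8\,d/N$. For $N=50$, this suggests that an uninformative basis matrix lowers the true non-centrality by about $5.6\%$ and raises the plug-in value by as much.

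The step from AR-1 to AR-2 in PL adds such a matrix. In the three Gaussian rows of their Table 4, the plug-in values rise by $6.3\%$, $6.3\%$ and $6.4\%$. The non-centralities implied by the powers in their Table 3 fall by about $10\%$, $7\%$ and $7\%$. This comparison is only an illustration, since Theorem \ref{thm:power} is asymptotic.
\end{remark}

\begin{remark}
The binary null model of PL is symmetric too: it is a stationary Markov chain with mean $1/2$ and autocorrelation $\varrho$. Its centered fourth moments at times $j_1\le\dots\le j_4$ equal $\varrho^{j_2-j_1}\varrho^{j_4-j_3}/16$. For fixed $\varrho<1$, the error vector is therefore regular for some $\pi>0$, uniformly in $n$. The score has the form \eqref{eq:kron}, with a non-Gaussian $\zeta_i$ and with $x_i^T\delta$ replaced by $h(x_i^T\delta)-1/2$, where $h$ is the logistic function and $\nu\ge4$. For bounded $x_i$, Assumption 3 holds in the parameter $\sqrt\nu\beta$ with $V_i$ a constant multiple of $x_ix_i^T$, and $\tau=O(1)$. Theorem \ref{thm:wilks} applies whenever $r/N$ stays below a positive constant.
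\end{remark}

\section{Assessing the Need for the Assumptions}

Both examples are linear models with $q=1$ and the true hypothesis $H_0:\beta=\beta_0$. Both use the basis $M_1=I$ and $M_j=u_1u_j^T+u_ju_1^T$ for $j=2,\dots,n$, and have $r=n$.

\begin{theorem}[Skewed errors]\label{thm:skew}
Let $r\to\infty$, $r=o(N)$ and $r/\sqrt N\to\mu\in[0,\infty]$. There are models with mean-zero errors, satisfying Assumptions 1--4 except for symmetry, in which $T_N$ converges in distribution to $\chi^2_1$ with non-centrality $\mu^2/4$. For $\mu=\infty$, this means that $T_N\to\infty$ in probability.
\end{theorem}

\begin{proof}
Let $X_i=u_1$ and $\epsilon_i=(\zeta_i,(1+\zeta_i/2)^{1/2}z_i^T)^T$. Here $\zeta_i$ is a fair sign and $z_i\sim N_{n-1}(0,I)$ is independent of it. Then $g_i(\beta_0+\delta)=\epsilon_i-\delta u_1$, and Assumptions 2--4 hold with $L=u_1^T$ and $V_i=\tau=1$.

Let $\Pi$ be the projection onto the last $r-1$ columns of $U$. Then
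\[
 Q_N(\beta_0+\delta)=\one^T\Pi\one+\frac{\{\one^T(I-\Pi)(\zeta-\delta\one)\}^2}{|(I-\Pi)(\zeta-\delta\one)|^2}.
\]
Randomizing the signs of the $z_i$ shows that $y^T\Pi y'=\sum_i\Pi_{ii}y_iy_i'+O_p(\sqrt r)$ for $y,y'\in\{\one,\zeta\}$. The rows of $U$ are isotropic and uniformly sub-Gaussian, and $r=o(N)$, so $\|S/N-I\|\to0$ in probability. Hence $\Pi_{ii}=\{1+o_p(1)\}(1+\zeta_i/2)|z_i|^2/N$ uniformly in $i$. It follows that
\[
 \one^T\Pi\zeta=\{\tfrac12+o_p(1)\}r,\qquad\one^T\Pi\one+\zeta^T\Pi\zeta=O_p(r).
\]
The second term of $Q_N$ therefore vanishes at some $\delta=o_p(1)$, and
\[
 T_N=\{1+o_p(1)\}\Big[N^{-1/2}\sum_i\zeta_i-\{\tfrac12+o_p(1)\}\frac r{\sqrt N}\Big]^2 .\qedhere
\]
\end{proof}

The shift is the third-moment bias identified by Newey and Smith (2004) for fixed $r$. The next example shows that the condition $\tau=o(N)$ in Theorem \ref{thm:wilks} cannot be weakened to $\tau=O(N)$.

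\begin{theorem}[Large derivatives]\label{thm:tau}
There are models satisfying Assumptions 1--3, with $\tau=r$ and $r/N\to1/2$, in which $T_N$ is not bounded in probability.
\end{theorem}

\begin{proof}
Let $X_i=(1,z_i^T)^T$, with $z_i$ uniform on the sphere of radius $\sqrt{n-1}$ in $\mathbb R^{n-1}$. Take the random coefficient model $\epsilon_i=\xi_iX_i$, with independent fair signs $\xi_i$. After standardization, $g_i(\beta_0+\delta)=(\xi_i-\delta)X_i$. Assumptions 1--3 hold for any $\pi\in(1/2,1)$, with $L=u_1^T$ and $V_i=1$, and $\tau=r$.

Let $\Pi_{ij}=X_i^TS^{-1}X_j$, a projection with $\Pi\one=\one$. Put $\Xi=\operatorname{diag}(\xi)$, $y=\Pi\xi$ and $v=\Pi\Xi y$. In Lemma \ref{lem:id} we have $e=\one-\Xi y$ and $f=-\delta y$. Moreover,
\[
 (U+F)^T(e-f)=-\delta\sum_iX_i(1-2\xi_iy_i+\delta y_i),
\]
and $(U+F)^T(U+F)$ lies between $(1-|\delta|)^2S$ and $(1+|\delta|)^2S$. Since $|\Pi(\one-2\Xi y)|^2=N-4|y|^2+4|v|^2$, we obtain for $|\delta|\le1/2$
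\begin{equation}\label{eq:flat}
 Q_N(\beta_0+\delta)-Q_N(\beta_0)=-2\delta\,e^Ty+\delta^2(N-5|y|^2+4|v|^2)+O(N|\delta|^3).
\end{equation}
We show that the curvature is $o_p(N)$, while the slope is not $o_p(\sqrt N)$.

{\em The entries of $\Pi$.} A quadratic form $X_i^TBX_i$ has mean $\tr B$ and variance $O(\|B\|_F^2)$. By Lemma \ref{lem:eig}, therefore,
\[
 \Pi_{ii}/(1-\Pi_{ii})=X_i^TS_{-i}^{-1}X_i=\tr S^{-1}+o_p(1).
\]
Thus $E|\Pi_{11}-\Pi_{22}|\to0$. Since $\tr\Pi=r$, it follows that $\sum_i|\Pi_{ii}-\frac12|=o_p(N)$. For $i\ne j$ we have $|\Pi_{ij}|\le|X_i^TS_{-i}^{-1}X_j|$. The vector $S_{-i}^{-1}X_j$ is independent of $X_i$, and has length $O(N^{-1/2})$ when $S_{-i}\succeq cNI$. Hence $\sum_{i\ne j}|\Pi_{ij}|^3=O_p(\sqrt N)$.

{\em The curvature.} We have $|y|^2=N/2+o_p(N)$. Expanding the fourth moments of the signs,
\[
 E_\xi|v|^2=\sum_{i,j}\Pi_{ii}\Pi_{ij}\Pi_{jj}+\sum_i\Pi_{ii}^2+\sum_{i,j}\Pi_{ij}^3-2\sum_i\Pi_{ii}^3=\tfrac38N+o_p(N).
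\]
Reversing $\xi_k$ adds $(4\Pi_{kk}-2\xi_ky_k)u_k-2\xi_k\Xi\Pi u_k$ to $\Xi y$. It thus changes $|v|^2$ by at most a constant times
\[
 (1+|y_k|)|v_k|+|(\Pi\Xi v)_k|+1+y_k^2 .
\]
Now $|v|^2\le N$, and $E_\xi\max_ky_k^4=O(\log^2N)$ by Hoeffding's inequality. By the Efron--Stein inequality, $|v|^2$ has conditional variance $O(N\log^2N)$. The coefficient of $\delta^2$ in \eqref{eq:flat} is therefore $(1-\frac52+\frac32)N+o_p(N)=o_p(N)$.

{\em The slope.} The quantity $e^Ty=\sum_i\xi_i(1-y_i^2)$ is a cubic polynomial in the signs. Its component of degree three has conditional second moment
\[
 2\sum\Pi_{ij}^2\Pi_{ik}^2+4\sum\Pi_{ij}^2\Pi_{ik}\Pi_{jk},
\]
with sums over ordered triples of distinct indices. The first sum equals $\sum_i(\Pi_{ii}-\Pi_{ii}^2)^2-\sum_{i\ne j}\Pi_{ij}^4=N/16+o_p(N)$. The second equals $\sum_{i\ne j}\Pi_{ij}^3(1-\Pi_{ii}-\Pi_{jj})=o_p(N)$. So $E_\xi(e^Ty)^2\ge N/8+o_p(N)$. By Bonami's inequality, $E_\xi(e^Ty)^4\le9^3\{E_\xi(e^Ty)^2\}^2$. The Paley--Zygmund inequality now gives $\liminf\Pr(|e^Ty|\ge\sqrt N/5)>0$.

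For any fixed $t>0$, taking $\delta=\pm t/\sqrt N$ in \eqref{eq:flat} yields $T_N\ge2t|e^Ty|/\sqrt N-o_p(1)$. Since $t$ is arbitrary, $T_N$ is not bounded in probability.
\end{proof}

\section{Conclusions}

The chi-squared limit of the QIF test does not require a consistent weight matrix. With symmetric errors, estimating that matrix changes the curvature of the QIF and the variance of its slope in the same way, and the two changes cancel in $T_N$. In Gaussian linear models, the number of scores can then be any fixed fraction below one of the number of subjects. The price of a large basis is paid in power. For time-independent covariates the plug-in information conceals this price, because it moves in the opposite direction by the reciprocal factor.

These facts account for the pattern in the simulations of PL, and they also limit what can be inferred from it. Both null models simulated there are symmetric. With skewed responses, the size of the test can already be wrong when the number of scores is of order $\sqrt N$.

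\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. {\em Econometrica} 62, 657--681.
\item Boot, T. and Ligtenberg, J. W. (2023). Identification- and many instrument-robust inference via invariant moment conditions. arXiv:2303.07822, version of February 2025.
\item Chen, X. and Pouzo, D. (2015). Sieve Wald and QLR inferences on semi/nonparametric conditional moment models. {\em Econometrica} 83, 1013--1079.
\item Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. {\em J. Econometrics} 117, 55--93.
\item Efron, B. (1969). Student's $t$-test under symmetry conditions. {\em J. Amer. Statist. Assoc.} 64, 1278--1302.
\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. {\em Econometrica} 50, 1029--1054.
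\item Hansen, L. P., Heaton, J. and Yaron, A. (1996). Finite-sample properties of some alternative GMM estimators. {\em J. Bus. Econom. Statist.} 14, 262--280.
\item Koenker, R. and Machado, J. A. F. (1999). GMM inference when the number of moment conditions is large. {\em J. Econometrics} 93, 327--344.
\item Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. {\em Econometrica} 72, 219--255.
\item Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. {\em Econometrica} 77, 687--719.
\item Pilla, R. S. and Loader, C. (2005). On large-sample estimation and testing via quadratic inference functions for correlated data. arXiv:math/0505360.
\item Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. {\em Biometrika} 87, 823--836.
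\item Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. {\em Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 1, 355--372.
\item Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. {\em Ann. Probab.} 41, 3081--3111.
\item Wang, R., Chan, K. C. G. and Ye, T. (2025). GMM with many weak moment conditions and nuisance parameters: general theory and applications to causal inference. arXiv:2505.07295.
\item Westgate, P. M. (2012). A bias-corrected covariance estimate for improved inference with quadratic inference functions. {\em Statist. Med.} 31, 4003--4022.
\item Yaskov, P. (2016). Controlling the least eigenvalue of a random Gram matrix. {\em Linear Algebra Appl.} 504, 108--123.
\end{list}

\end{document}
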